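# Limits of Compiling Petri Net Components in Presburger

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reachability graph of a Petri net splits into strongly-connected components, linked by irreversible steps. Leroux compiled the relation "in the same component" into a doubly exponential disjunction of linear systems of exponential size, and left open a quantifier-free encoding of the bottom components. In this paper we show that his normal form extends to the bottom components and fails one step above them. For some nets, the set of configurations that allow one irreversible step but not two is non-empty, contains only triply exponential vectors, and needs triply exponentially many systems. Non-emptiness of this set is 2NEXP-complete, whereas it is EXPSPACE-complete for the bottom configurations. For every fixed $h\ge3$, the $h$-move game on the graph of components is complete for level $h-2$ of the doubly exponential hierarchy. Equality of reachability sets is EXPSPACE-complete when runs have at most one irreversible step, and co2NEXP-complete when they have at most two.

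## 1 Introduction

Petri nets are a standard model of concurrent systems, but exact questions about their behaviour are very hard. Reachability is Ackermann-complete [2, 12, 14], and equality of reachability sets is undecidable [6].

These problems become easier when steps can be undone. Both are EXPSPACE-complete for symmetric nets, where every action has an inverse [9, 15]. For arbitrary nets, deciding whether two configurations are mutually reachable is also EXPSPACE-complete [10].

Leroux [13] described the whole mutual reachability relation of a net with $d$ counters by a disjunction of doubly exponentially many systems, each made of $O(d)$ linear constraints of exponential size. The classes of this relation, called components, form an acyclic graph. For the sinks of that graph, the bottom components, he gave a formula with universal quantifiers and left their elimination open.

The number of disjuncts is invisible in the known complexity bounds, since an exponential-space algorithm can visit them one at a time. One may therefore hope that the normal form, and the exponential-space bound with it, carry over to all properties that look at a few layers of the graph of components.

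**Contribution.** We show where this fails. The *height* of a configuration is the supremum of the numbers of irreversible steps in its runs, so the bottom configurations are those of height 0. Theorems 10 and 11 give the following worst-case bounds.

| | height 0 | height 1 |
|---|---|---|
| norm of a least configuration | at most doubly exponential | triply exponential |
| number of systems in a disjunction | doubly exponential | triply exponential |
| existence of a configuration | EXPSPACE-complete | 2NEXP-complete |

The second row concerns disjunctions of systems. If negation is allowed, height 1 still has a quantifier-free formula of doubly exponential size.

The gap has a simple source. One component is governed by a single lattice, but its successors can have doubly exponentially many unrelated lattices. Together they can read doubly exponentially many bits from one counter.

Two further results follow. For fixed $h$, the $h$-move game on the graph of components is EXPSPACE-complete if $h\in\{1,2\}$, and complete for level $h-2$ of the doubly exponential hierarchy if $h\ge3$ (Theorem 13). For initial configurations of height at most a fixed $j$, equality of reachability sets is EXPSPACE-complete if $j\le1$, and co2NEXP-complete if $j\ge2$ (Theorem 14). In the harder cases, writing down the whole formula and then solving it gives the optimal complexity class.

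**Related work.** Our upper bounds start from the structure theorem of [13]. The elimination step isolated there is covered by the later procedure of Haase, Krishna, Madnani, Mishra and Zetzsche [5]. That procedure presents the bottom configurations as the *negation* of a doubly exponential disjunction. Our results show that this negation can be removed at height 0, and that removing it costs an exponential at height 1. For nets with a live bottom component, a doubly exponential bound on a least live configuration appears in [7].

Our lower bounds use the counters of Mayr and Meyer [15] and the coding of truth assignments by residues due to Stockmeyer and Meyer [20]. Hierarchy theorems for Presburger arithmetic itself, at lower exponential levels, are proved in [4, 17].

**Outline.** Part I collects tools on Presburger formulas. Part II derives the four theorems from two technical lemmas, which are proved in Parts III and IV. Part V lists open problems.

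# Part I. Presburger Formulas with Small Numbers

This part adapts known arguments to the bounds needed later.

We write $\|\mathbf x\|$ for the maximum norm. A *constraint* is an inequality $\boldsymbol\alpha\cdot\mathbf x\ge\beta$ or a congruence $\boldsymbol\alpha\cdot\mathbf x\equiv\beta\pmod m$, with integers in binary and $m\ge1$. A *system* is a conjunction of constraints. A *quantifier-free formula* is any Boolean combination of constraints.

All objects depend on an input of size $n$, and all dimensions are polynomial in $n$. A number is *small* if its absolute value is at most $2^{2^{p(n)}}$, for a polynomial $p$ independent of the input. The polynomial in the conclusion of a statement may depend on those in its hypotheses. Small vectors can be enumerated in exponential space, and a product of exponentially many small numbers is small.

## 2 Tame Sets

A set $X\subseteq\mathbb Z^e$ is *$M$-simple* if we can compute in doubly exponential time a quantifier-free formula for $X$ whose numbers are small and whose moduli divide $M$.

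It is *tame* if we can compute in doubly exponential time a presentation of $X$ as a union of *linear sets* $\mathbf b+\mathbb N\mathbf p_1+\dots+\mathbb N\mathbf p_j$, with a small base $\mathbf b$ and small, linearly independent periods $\mathbf p_i$. In particular, a non-empty tame set contains a small vector.

**Lemma 1.** *If $M$ is small, every $M$-simple set is tame. Every tame subset of $\mathbb Z^e$ is a doubly exponential disjunction of systems of $2e$ constraints with small numbers.*

*Proof.* Let $\psi$ be the formula of an $M$-simple set and let $\mathbf x$ satisfy $\psi$. Form a real polyhedron from the inequalities of $\psi$, replacing $\boldsymbol\alpha\cdot\mathbf y\ge\beta$ by $\boldsymbol\alpha\cdot\mathbf y\le\beta-1$ when it fails at $\mathbf x$. Whatever the number of inequalities, this polyhedron is the sum of a polytope of small norm and a cone generated by small integer vectors [18, Theorem 10.2]. Multiply these generators by $M$.

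By Carathéodory's theorem, $\mathbf x=\mathbf v+\sum\mu_i\mathbf p_i$ with $\mathbf v$ in the polytope, $\mu_i\ge0$, and linearly independent generators $\mathbf p_i$. The vector $\mathbf b=\mathbf x-\sum\lfloor\mu_i\rfloor\mathbf p_i$ is small. The set $\mathbf b+\sum\mathbb N\mathbf p_i$ contains $\mathbf x$, and every constraint of $\psi$ is constant on it.

It therefore suffices to enumerate the small linear sets with independent periods in $M\mathbb Z^e$, and to keep those whose base satisfies $\psi$ and on which every inequality is constant. The last condition is read from the signs of the numbers $\boldsymbol\alpha\cdot\mathbf p_i$.

For the second claim, complete $\mathbf p_1,\dots,\mathbf p_j$ to a basis of $\mathbb Q^e$ with unit vectors. In this basis, the first $j$ coordinates of $\mathbf x-\mathbf b$ must be non-negative integers and the others must be zero. By Cramer's rule, each coordinate gives two constraints with small numbers. ∎

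The next lemma is the argument of [5, Proposition 4.1], keeping track of the modulus.

**Lemma 2.** *Let $P,Q$ be small integer matrices, let $\mathbf r$ be a small integer vector, and let $M\ge1$ be a small common multiple of the non-zero minors of $P$. Then $\{\mathbf x\mid\exists\mathbf z\in\mathbb Z^\ell\ P\mathbf z\le Q\mathbf x+\mathbf r\}$ is $M$-simple.*

*Proof.* Let $\mathbf x$ be in the set. A minimal face of the real polyhedron $\{\mathbf z\mid P\mathbf z\le Q\mathbf x+\mathbf r\}$ contains a point $\mathbf z^*$ obtained by inverting a square submatrix of $P$ and setting the other variables to zero. Hence $M\mathbf z^*=F\mathbf x+\mathbf f_0$, with $F$ and $\mathbf f_0$ small and integral.

The polyhedron contains an integer point, so by the proximity theorem [18, Theorem 17.2] it contains an integer point $\mathbf z$ with $\|\mathbf z-\mathbf z^*\|\le\ell M$. Thus $M\mathbf z=F\mathbf x+\mathbf f$ with $\mathbf f$ small. The set is defined by the disjunction, over all $F$ and $\mathbf f$ within these bounds, of
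$$F\mathbf x+\mathbf f\equiv\mathbf 0\pmod M\quad\wedge\quad P(F\mathbf x+\mathbf f)\le M(Q\mathbf x+\mathbf r).\qquad∎$$

Such an $M$ always exists, since $P$ has exponentially many minors.

**Corollary 3.** *A set defined from a bounded number of tame sets and small parameters by conjunction, disjunction and existential quantification is tame.*

*Proof.* Use Lemma 1 and distribute conjunctions over disjunctions. Replace each congruence by an equation with a new variable. Then apply Lemmas 2 and 1 to each disjunct. ∎

## 3 Quantifier Alternation

Negation needs larger witnesses. The following bound comes from Cooper's method, as analysed by Oppen [1, 16].

**Lemma 4.** *Let $\varphi(\mathbf x,\mathbf y)$ be a Presburger formula with small numbers and polynomially many quantifiers. There is a number $U$ with small logarithm such that, if $\varphi(\mathbf x,\mathbf y)$ holds for some $\mathbf y$, then it holds for some $\mathbf y$ with $\|\mathbf y\|\le U(1+\|\mathbf x\|)$.*

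*Proof.* A quantifier-free formula has *type* $(T,U)$ if its inequalities have coefficients bounded by $T$ and constants bounded by $U$, and its moduli all divide one number $M\le U$. In prenex form, the quantifier-free part of $\varphi$ has type $(T,T!)$ for a small $T$. Negation preserves types.

Let $\psi(\mathbf x,y)$ have type $(T,U)$, with $\mathbf x\in\mathbb Z^e$. We may assume that $y\ge0$ is one of its constraints. An inequality $\boldsymbol\alpha\cdot\mathbf x+cy\ge\beta$ with $c\ne0$ has the *root* $(\beta-\boldsymbol\alpha\cdot\mathbf x)/c$. If $y$ is at distance more than $M$ from all roots, then $y\pm M$ satisfies the same constraints as $y$. So if there is a witness $y$, there is one within $M$ of a root. It satisfies
$$cy=\beta-\boldsymbol\alpha\cdot\mathbf x+f\quad\text{with }|f|\le TM,\qquad\text{hence}\qquad|y|\le eT\|\mathbf x\|+2U.$$

Substitute these candidates for $y$, require them to be integers, and clear denominators. This gives a formula of type $(2T^2,\,3T^2\,T!\,U)$ for $\exists y\,\psi$. After polynomially many eliminations, $T$ and $\log U$ are still small. We eliminate the quantifiers of $\varphi$, then the coordinates of $\mathbf y$, and compose the bounds on these coordinates. ∎

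# Part II. Paper Overview

A *Petri net* is a finite set of *actions* $a=(\mathbf a_-,\mathbf a_+)\in\mathbb N^d\times\mathbb N^d$. We put $\Delta(a)=\mathbf a_+-\mathbf a_-$. A *configuration* is a vector of $\mathbb N^d$, and there is a *step* $\mathbf x\to\mathbf x+\Delta(a)$ when $\mathbf x\ge\mathbf a_-$.

We write $\mathbf x\leftrightarrow\mathbf y$ if each of $\mathbf x,\mathbf y$ is reachable from the other. The class $[\mathbf x]$ of $\mathbf x$ is its *component*. A step $\mathbf x\to\mathbf y$ is *reversible* if $\mathbf x\leftrightarrow\mathbf y$. We write $\mathbf x\Rightarrow\mathbf y$ if some irreversible step goes from $[\mathbf x]$ to $[\mathbf y]$. The *height* of $\mathbf x$ is the supremum of the lengths of $\Rightarrow$-paths from $\mathbf x$. We denote by $H_j$ the set of configurations of height exactly $j$, and call the elements of $H_0$ *bottom*.

In the *$h$-move game*, two players move in turn along $\Rightarrow$. At most $h$ moves are allowed in total, and a player who cannot move loses. The player to move wins from the set $W_h$ given by
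$$W_0=\emptyset,\qquad W_{h+1}=\{\mathbf x\mid\exists\mathbf y\ \ \mathbf x\Rightarrow\mathbf y\ \wedge\ \mathbf y\notin W_h\}.$$
Thus $W_1$ is the complement of $H_0$.

The class $\Sigma_k^{\mathrm{2EXP}}$ consists of the languages defined by $k$ alternating quantifiers over words of doubly exponential length, the first one existential, followed by a polynomial-time predicate. Its first level is 2NEXP. Hardness refers to polynomial-time reductions.

## 4 Two Technical Lemmas

### 4.1 Compiling the graph of components

We use the following known bound.

**Theorem 5** ([11], [13, Remark 12]). *There is a small number $C$, depending only on the net, such that $\mathbf x\leftrightarrow\mathbf y$ implies that some run from $\mathbf x$ to $\mathbf y$ has length at most $C\|\mathbf y-\mathbf x\|$.*

Our upper bounds come from the next lemma. Its main content is the statement about complements.

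**Lemma 6.** *For every Petri net, the sets $\leftrightarrow$, $\Rightarrow$ and $H_0$ are tame, and so are their complements.*

The proof is in Part III.

**Corollary 7.** *For small $\mathbf x,\mathbf y$, the properties $\mathbf x\leftrightarrow\mathbf y$, $\mathbf x\Rightarrow\mathbf y$, $\mathbf x\in W_1$ and $\mathbf x\in W_2$ are decidable in exponential space.*

*Proof.* The first follows from Theorem 5 and Savitch's theorem. Next, $\mathbf x\Rightarrow\mathbf y$ holds exactly when $\mathbf x\not\leftrightarrow\mathbf y$ and the set $\{(\mathbf x',\mathbf y')\mid\mathbf x\leftrightarrow\mathbf x'\to\mathbf y'\leftrightarrow\mathbf y\}$ is non-empty. This set is tame by Corollary 3, so it suffices to try small pairs. The same argument applies in turn to $\{\mathbf y\mid\mathbf x\Rightarrow\mathbf y\}$ and to $\{\mathbf y\in H_0\mid\mathbf x\Rightarrow\mathbf y\}$. ∎

### 4.2 Residue nets

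We identify a counter with its unit vector and write an action as $\mathbf a_-\mapsto\mathbf a_+$. The symbol $\rightleftharpoons$ denotes an action together with its inverse. A net is *symmetric* if it contains the inverse of each of its actions.

In a *net with states*, some counters are called states, and each side of each action has exactly one token on them. A configuration is *in state $q$* if it has exactly one token on the states and this token is on $q$.

Given a symmetric net with states and two states $p,q$, it is EXPSPACE-hard to decide whether the configuration $p$ can reach state $q$. This is the coverability problem for symmetric nets ([15], see also [7, Proposition 6.3]). We call it *state reachability*.

Fix $k\ge1$. A family of sets $\Phi_w\subseteq\mathbb N^k\times\mathbb N^k$, indexed by words $w$, is *admissible* if its elements are small in $|w|$ and membership of small vectors is decidable in space exponential in $|w|$. Remainders of vectors are taken coordinatewise. Our lower bounds come from the following lemma.

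**Lemma 8.** *Let $(\Phi_w)$ be admissible. From $w$ we can compute in polynomial time a symmetric net with states $B$, with distinguished counters $\mathsf u_1,\dots,\mathsf u_k$, that has the following properties.*

1. *The states are split into* selection states*, including $\mathsf{init}$ and $\mathsf{pick}$, and* evaluation states*, including $\mathsf{hub}$, $\mathsf{yes}$ and $\mathsf{no}$. No action links the two groups. The actions on selection states do not involve the counters $\mathsf u_i$.*
2. *The configurations in state $\mathsf{pick}$ reachable from $\mathsf{init}$ form a family $\mathsf{pick}+\mathbf e_{\boldsymbol\lambda}$ indexed by $\boldsymbol\lambda\in\{1,\dots,\Lambda\}^k$, where $\Lambda$ bounds all entries in $\Phi_w$.*
3. *For $\boldsymbol\nu,\boldsymbol\nu'\in\mathbb N^k$, the configuration*
$$\mathbf c_{\boldsymbol\lambda,\boldsymbol\nu}=\mathsf{hub}+\mathbf e_{\boldsymbol\lambda}+\textstyle\sum_i\boldsymbol\nu(i)\mathsf u_i$$
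*can reach state $\mathsf{yes}$ with values $\boldsymbol\nu'$ on the counters $\mathsf u_i$ if, and only if, $(\boldsymbol\lambda,(\boldsymbol\nu-\boldsymbol\nu')\bmod\boldsymbol\lambda)\in\Phi_w$. The same holds for $\mathsf{no}$ and the complement of $\Phi_w$.*

The proof is in Part IV.

The counters $\mathsf u_i$ are unbounded and no action can test them for zero. However, a step can be *irreversible* exactly when they are zero. For $o\in\{\mathsf{yes},\mathsf{no}\}$, let $B_o$ be $B$ with a new state $\mathsf{out}$ and the actions
$$\mathsf{pick}\mapsto\mathsf{hub},\qquad o\mapsto\mathsf{out},\qquad\mathsf{out}+\mathsf u_i\mapsto o+\mathsf u_i\quad(1\le i\le k).$$

**Corollary 9.** *In $B_o$, the $\Rightarrow$-successors of $\mathsf{init}+\sum_i\boldsymbol\nu(i)\mathsf u_i$ form the components $[\mathbf c_{\boldsymbol\lambda,\boldsymbol\nu}]$. Moreover, the following are equivalent:*

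- *$\mathbf c_{\boldsymbol\lambda,\boldsymbol\nu}$ is not bottom;*
- *$\mathbf c_{\boldsymbol\lambda,\boldsymbol\nu}$ can reach state $\mathsf{out}$ with all $\mathsf u_i$ equal to zero;*
- *$o$ is the answer to the question "is $(\boldsymbol\lambda,\boldsymbol\nu\bmod\boldsymbol\lambda)$ in $\Phi_w$?".*

*Proof.* The step from $\mathsf{pick}$ to $\mathsf{hub}$ is irreversible. A step from $o$ to $\mathsf{out}$ ends in a deadlock if all $\mathsf u_i$ are zero. Otherwise its only continuation is to undo it. Every other step can be undone at once. Now apply Lemma 8 with $\boldsymbol\nu'=\mathbf 0$. ∎

When $k=1$, we write $\mathsf u,\lambda,\nu$ without indices.

### 4.3 Boolean formulas as residues

Let $\pi_1<\pi_2<\cdots$ be the primes starting from 5. We have $\pi_K=O(K^2)$.

Let $\mathcal L\in\Sigma_k^{\mathrm{2EXP}}$. Pad the input $w$ to doubly exponential length and apply Stockmeyer's logarithmic-space reduction to quantified Boolean formulas with $k$ blocks [19]. The resulting matrix is in 3CNF for odd $k$ and in 3DNF for even $k$. In the second case we negate it.

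We obtain a 3CNF formula $F_w$ over variables $v_{i,j}$, with $i\le k$ and $j\le K$ for a small $K$, whose clauses can be enumerated in exponential space. Let two players assign the blocks $i=1,\dots,k$ in turn, and let the player of block $k$ win exactly when $F_w$ is true. Then $w\in\mathcal L$ if, and only if, the first player wins.

A vector $\boldsymbol\nu\in\mathbb Z^k$ *codes* the assignment in which $v_{i,j}$ is true when $\pi_j$ divides $\boldsymbol\nu(i)$. Every assignment of a block is coded by a natural number.

Let $\Psi_w$ be the set of pairs $(\boldsymbol\lambda,\boldsymbol\rho)$ with $0\le\boldsymbol\rho(i)<\boldsymbol\lambda(i)\le\pi_K^3$ for which some clause has both of the following properties:

- it is false under the assignment coded by $\boldsymbol\rho$;
- $\pi_j$ divides $\boldsymbol\lambda(i)$ for each of its variables $v_{i,j}$.

This family is admissible. A clause has at most three variables, and reduction modulo $\boldsymbol\lambda(i)$ preserves divisibility by the factors of $\boldsymbol\lambda(i)$. Hence
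$$\boldsymbol\nu\text{ codes a model of }F_w\iff(\boldsymbol\lambda,\boldsymbol\nu\bmod\boldsymbol\lambda)\notin\Psi_w\text{ for all }\boldsymbol\lambda.\tag{1}$$

## 5 Bottom Configurations

**Theorem 10.**

1. *From a net with $d$ counters we can compute in doubly exponential time a disjunction of systems defining $H_0$, each made of $2d$ constraints of exponential size. If $H_0$ is non-empty, it contains a configuration of at most doubly exponential norm.*
2. *For all large $n$, there is a net of size polynomial in $n$ for which every quantifier-free formula defining $H_0$ has at least $2^{2^n}$ distinct constraints.*
3. *Deciding whether $H_0\ne\emptyset$ is EXPSPACE-complete.*

*Proof.* Item 1 follows from Lemmas 6 and 1.

For item 2, take $k=1$, $K=2^{2^{n+1}}$ and $\Phi_{1^n}=\{(\pi_j,0)\mid j\le K\}$. In $B_{\mathsf{yes}}$, the configuration $\mathbf c_{\pi_j,\nu}$ is bottom exactly when $\pi_j\nmid\nu$. Let $\psi$ define $H_0$ with $t$ distinct constraints.

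On the line $\nu\mapsto\mathbf c_{\pi_j,\nu}$, every inequality is eventually constant. A congruence $\boldsymbol\alpha\cdot\mathbf x\equiv\beta\pmod m$ holds either nowhere or on one class modulo its *reduced modulus* $m/\gcd(m,\boldsymbol\alpha(\mathsf u))$. This number does not depend on $j$. Let $M$ be the product of the reduced moduli that are at most $2t\pi_K$.

Assume that $\pi_j\nmid M$ for some $j\le K$. For every large multiple $\nu$ of $\pi_j$, the formula separates $\nu$ from $\nu+M$. So one of these two points satisfies a congruence whose reduced modulus exceeds $2t\pi_K$. Such numbers $\nu$ have density less than $2t/(2t\pi_K)\le1/\pi_j$, a contradiction. Therefore $2^K\le M\le(2t\pi_K)^t$, which gives $t\ge\sqrt K=2^{2^n}$ for large $n$.

The upper bound in item 3 follows from item 1 and Corollary 7. For hardness we use a clean-and-restart construction in the spirit of [8]. To an instance $p,q$ of state reachability, add counters $\mathsf{out}$ and $\mathsf z$ and the actions
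$$\mathbf 0\mapsto\mathsf z,\qquad q\mapsto\mathsf{out},\qquad\mathsf{out}\mapsto p,\qquad\mathsf{out}+\mathsf c\mapsto\mathsf{out}\ \text{ for every counter }\mathsf c.$$

Suppose the instance is positive. By symmetry of the original net, every configuration reachable from $p$ can reach some $\mathbf x\ge p$. From there it can mark $\mathsf{out}$, erase all other tokens and return to $p$. So $p$ is bottom.

Suppose the instance is negative. A configuration that cannot mark $\mathsf{out}$ cannot undo $\mathbf 0\mapsto\mathsf z$, so it is not bottom. This applies to $p$. A configuration that can mark $\mathsf{out}$ can reach $p$, so it is not bottom either. ∎

## 6 Configurations of Height One

**Theorem 11.**

1. *For every $n\ge1$, there is a net of size polynomial in $n$ such that $H_1$ is non-empty and all its elements have norm at least $2^{2^{2^n}}$. Every disjunction of systems defining this set has at least $2^{2^{2^n}}$ disjuncts, whatever their size.*
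2. *For every net, a quantifier-free formula for $H_1$ can be computed in doubly exponential time. The set $H_1$ is a disjunction of at most triply exponentially many systems. If it is non-empty, it has an element of at most triply exponential norm.*
3. *Deciding whether $H_1\ne\emptyset$ is 2NEXP-complete.*

The theorem involves no initial configuration, so the construction must also control configurations that carry stray tokens.

Let $k=1$ and let $(\Phi_w)$ be admissible. We extend $B_{\mathsf{yes}}$ with two counters $\mathsf z,\mathsf z'$ and the following actions:

- the *leak* $\mathbf 0\mapsto\mathsf z$;
- a *drain* $p+\mathsf z\mapsto p$ for $p=\mathsf{init}$ and for every evaluation state $p$, but not for $\mathsf{out}$;
- $p+q\mapsto p+q+\mathsf z'$ for all states $p,q$ of $B_{\mathsf{yes}}$, equal or not.

Let $X=\{\nu\in\mathbb N\mid(\lambda,\nu\bmod\lambda)\notin\Phi_w\text{ for all }\lambda\}$.

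**Lemma 12.** *In this net, $\mathbf x(\mathsf u)\in X$ for every $\mathbf x\in H_1$, and $\mathsf{init}+\nu\mathsf u\in H_1$ for every $\nu\in X$.*

*Proof.* The number of tokens on the states never changes. If it is zero, only the leak is enabled. If it is at least two, $\mathsf z'$ can grow forever and never decreases. In both cases the height is infinite. So we consider configurations with one such token.

Call a configuration *doomed* if it is in state $\mathsf{out}$ with $\mathsf u=0$. Only the leak is enabled there, so every configuration that can reach a doomed one has infinite height.

Let $\mathbf x$ be in an evaluation state or in state $\mathsf{out}$, and assume that it cannot reach a doomed configuration. We claim that $\mathbf x$ is bottom. Steps of $B$ and steps between $\mathsf{yes}$ and $\mathsf{out}$ can be undone at once. A drain is undone by the leak. The leak is undone by a drain, with a detour through $\mathsf{yes}$ if the state is $\mathsf{out}$. This proves the claim. Hence, outside the selection states, every height is zero or infinite.

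Now let $\mathbf x\in H_1$ and $\nu=\mathbf x(\mathsf u)$. Then $\mathbf x$ is in a selection state. A run that leaves the selection states never returns, and their only drain is at $\mathsf{init}$. If $\mathbf x$ could not reach state $\mathsf{init}$, successive leaks from $\mathbf x$ would all be irreversible. So $\mathbf x$ reaches some $\mathsf{init}+\nu\mathsf u+\mathbf g$, where $\mathbf g\ge\mathbf 0$ vanishes on the states and on $\mathsf u$. If $\nu\notin X$, Corollary 9 gives a run from $\mathsf{init}+\nu\mathsf u$ to a doomed configuration. Adding $\mathbf g$ to this run shows that $\mathbf x$ has infinite height. Hence $\nu\in X$.

Conversely, let $\nu\in X$. Deleting the leaks and drains from a run that starts at $\mathsf{init}+\nu\mathsf u$ gives a run of $B_{\mathsf{yes}}$. So no doomed configuration is reachable, by Corollary 9. While a run stays in the selection states, it can return to its origin by undoing its steps of $B$ and draining $\mathsf z$. The action $\mathsf{pick}\mapsto\mathsf{hub}$ can be fired, is irreversible, and leads to a bottom configuration by the claim. The height is therefore 1. ∎

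*Proof of Theorem 11.* For item 1, let $K=2^{2^n}$ and $\Phi_{1^n}=\{(\pi_j,\rho)\mid j\le K,\ \rho<\pi_j-2\}$. Then
$$X=\{\nu\mid\nu\equiv-1\text{ or }\nu\equiv-2\pmod{\pi_j}\text{ for every }j\le K\}.$$
This is a union of $2^K$ classes modulo $\pi_1\cdots\pi_K$. For $\nu\in X$, this product divides $(\nu+1)(\nu+2)$. So $(\nu+2)^2>5^K$, and $\nu\ge2^K$ since $K\ge4$. Lemma 12 gives the claim on norms.

By the same lemma, $H_1$ meets the line $\mathsf{init}+\mathbb N\mathsf u$ exactly in $X$. A system meets this line in a finite set or in an infinite arithmetic progression. If such a progression lies in $X$, its difference is divisible by every $\pi_j$, since otherwise it would take all $\pi_j\ge5$ residues. It then lies in a single one of the $2^K$ classes. Each class is infinite, so $2^K$ systems are needed.

For item 2, the set $G_j$ of configurations of height at least $j$ is tame for fixed $j$, by Lemma 6 and Corollary 3. This gives the formula for $H_1=G_1\setminus G_2$. Fixing the truth values of its inequalities and the class of $\mathbf x$ modulo the product of its moduli splits $H_1$ into triply exponentially many systems. Lemma 4 gives the bound on the norm.

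For item 3, satisfiability of quantifier-free formulas is in NP, so item 2 gives membership in 2NEXP. For hardness take $\Phi_w=\Psi_w$. By Lemma 12 and (1), $H_1$ is non-empty exactly when $F_w$ is satisfiable. ∎

## 7 Games on Components

**Theorem 13.** *Fix $h\ge1$. Given a net and a configuration $\mathbf c$, deciding whether $\mathbf c\in W_h$ is EXPSPACE-complete if $h\le2$, and $\Sigma_{h-2}^{\mathrm{2EXP}}$-complete if $h\ge3$.*

*Proof.* For $h\le2$, the upper bound is Corollary 7. For hardness, add an action $q\mapsto\mathsf{out}$ to an instance $p,q$ of state reachability, where $\mathsf{out}$ is a new state. Each of $p\in W_1$ and $p\in W_2$ then holds exactly when the instance is positive.

Let $h=k+2$ with $k\ge1$. Apply Lemma 4 to the formulas "$\mathbf x\Rightarrow\mathbf y$ and $\mathbf y\notin W_i$" for $i<h$. A player who has a winning move from $\mathbf x$ has one with $\|\mathbf y\|\le U(1+\|\mathbf x\|)$. So restricting the first $k$ moves in this way does not change the winner, and the chosen configurations then have doubly exponentially many bits. The relation $\Rightarrow$ and the set $W_2=\{\mathbf x\mid\exists\mathbf y\in H_0\ \ \mathbf x\Rightarrow\mathbf y\}$ are tame. Hence the legality of these $k$ moves and the winner of the remaining game can be determined in doubly exponential time. The problem is in $\Sigma_k^{\mathrm{2EXP}}$.

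For hardness, take $B_{\mathsf{no}}$ for the family $(\Psi_w)$. Add states $q_1,\dots,q_k$, put $q_{k+1}=\mathsf{init}$, and add the actions
$$q_i\rightleftharpoons q_i+\mathsf u_i,\qquad q_i\mapsto q_{i+1}\qquad(1\le i\le k).$$
Start from $q_1$. Move $i\le k$ fixes an arbitrary value $\boldsymbol\nu(i)$, that is, an assignment of block $i$. By Corollary 9, move $k+1$ chooses $\boldsymbol\lambda$, and move $k+2$ is possible exactly when $(\boldsymbol\lambda,\boldsymbol\nu\bmod\boldsymbol\lambda)\notin\Psi_w$. This last move belongs to the player of block $k$. By (1), that player wins exactly when $\boldsymbol\nu$ codes a model of $F_w$. Thus $q_1\in W_{k+2}$ if, and only if, $w\in\mathcal L$. ∎

## 8 Equality of Reachability Sets

**Theorem 14.** *Fix $j\ge0$. Given two nets on the same counters, with initial configurations promised to have height at most $j$, equality of their reachability sets is EXPSPACE-complete if $j\le1$, and co2NEXP-complete if $j\ge2$.*

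*Proof.* If $\mathbf c$ has height at most $j$, its reachability set is $[\mathbf c]$ together with the ends of the $\Rightarrow$-paths of length at most $j$ from $\mathbf c$. This set is tame. Inequivalence of two quantifier-free formulas is in NP, so the problem is in co2NEXP.

For $j\le1$, the complement of the reachability set is $\{\mathbf y\mid\mathbf c\not\leftrightarrow\mathbf y\ \wedge\ \mathbf c\not\Rightarrow\mathbf y\}$, which is also tame by Lemma 6. So two distinct reachability sets differ on a small configuration, and Corollary 7 finds it in exponential space. Hardness holds for $j=0$. Indeed, two configurations of a symmetric net have the same reachability set exactly when one reaches the other, and this is EXPSPACE-hard to decide [15].

For $j\ge2$, take $B$ for $k=1$ and the family $(\Psi_w)$. Let $A$ be $B$ with new states $\mathsf{out},\mathsf{all}$ and the actions
$$\mathsf{pick}\mapsto\mathsf{hub},\qquad\mathsf{yes}\mapsto\mathsf{out},\qquad\mathsf{init}\mapsto\mathsf{all},\qquad\mathsf{all}\rightleftharpoons\mathsf{all}+\mathsf u,\qquad\mathsf{out}\rightleftharpoons\mathsf{out}+\mathsf c,$$
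where $\mathsf c$ ranges over all counters except $\mathsf u$ and the states. Let $A'$ be $A$ with the extra action $\mathsf{all}\mapsto\mathsf{out}$.

In both nets $\mathsf{init}$ has height at most 2, and the two reachability sets agree outside state $\mathsf{out}$. The net $A'$ reaches every configuration in state $\mathsf{out}$. By Lemma 8, the net $A$ reaches those whose value $\nu'$ on $\mathsf u$ satisfies $(\lambda,(-\nu')\bmod\lambda)\in\Psi_w$ for some $\lambda$. The numbers $\nu'$ and $-\nu'$ code the same assignment. By (1), the two sets are equal exactly when $F_w$ is unsatisfiable. ∎

# Part III. Proof of Lemma 6

We cover $\mathbb N^d$ by regions on each of which one lattice describes all components. Inside a region there is a single small modulus, so Lemma 1 applies after any Boolean operation.

## 9 One Lattice per Component

For $\mathbf b,\mathbf b'\in\mathbb N^d$, $\mathbf v\in\mathbb Z^d$ and a subgroup $L$ of $\mathbb Z^d$, put
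$$D(\mathbf b,\mathbf b',\mathbf v,L)=\{(\mathbf x,\mathbf y)\mid\mathbf x\ge\mathbf b,\ \mathbf y\ge\mathbf b',\ \mathbf y-\mathbf x\in\mathbf v+L\}.$$
This set is *sound* if it is included in $\leftrightarrow$.

**Theorem 15** ([13, Lemma 9, Theorem 10 and Section 6]). *There is a small $s$, depending only on $d$ and the largest entry of the net, with the following property. For every component $C$ there is a lattice $L$, spanned by vectors of norm at most $s$, such that $C\times C$ is covered by sound sets $D(\mathbf b,\mathbf b',\mathbf v,L)$ with $\|\mathbf b\|,\|\mathbf b'\|,\|\mathbf v\|\le s$.*

In the terms of [13], $L$ is the lattice of the unfolding that witnesses $C$, and the sets $D$ are the disjuncts attached to that unfolding.

A lattice spanned by vectors of norm at most $s$ has a basis of norm at most $ds$. After enlarging $s$, we can thus write $L=L_P=P\mathbb Z^d$ for a $d\times d$ integer matrix $P$ with entries bounded by $s$. A *piece* is a set $D(\mathbf b,\mathbf b',\mathbf v,L_P)$ whose data are bounded by $s$.

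**Lemma 16.** *The sound pieces can be listed in doubly exponential time.*

*Proof.* A piece is tame by Corollary 3, and its periods are non-negative. We claim that a linear set with non-negative periods lies in $\leftrightarrow$ as soon as its base, and its base plus each single period, lie in $\leftrightarrow$.

This is the slice property of congruences [3]. If $\mathbf x\leftrightarrow\mathbf y$, $\mathbf x+\mathbf p\leftrightarrow\mathbf y+\mathbf q$ and $\mathbf x+\mathbf p'\leftrightarrow\mathbf y+\mathbf q'$, then
$$\mathbf x+\mathbf p+\mathbf p'\ \leftrightarrow\ \mathbf y+\mathbf q+\mathbf p'\ \leftrightarrow\ \mathbf x+\mathbf q+\mathbf p'\ \leftrightarrow\ \mathbf y+\mathbf q+\mathbf q'.$$
The claim follows by induction. Soundness thus reduces to doubly exponentially many tests on small pairs, each of which takes exponential space by Theorem 5. ∎

## 10 Proof of Lemma 6

Let $R_P$ be the union of the sound pieces with matrix $P$, and let
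$$Z_P=\{\mathbf x\in\mathbb N^d\mid\{\mathbf y\mid(\mathbf x,\mathbf y)\in R_P\}=[\mathbf x]\}.$$
By Theorem 15, the sets $Z_P$ cover $\mathbb N^d$.

A *threshold formula* is a Boolean combination of comparisons between a single variable and a small constant. It is equivalent to a doubly exponential disjunction of boxes, each given by at most two comparisons per variable.

For a small $\mathbf v$, let $\theta_{P,\mathbf v}(\mathbf x,\mathbf y)$ be the disjunction of $\mathbf x\ge\mathbf b\wedge\mathbf y\ge\mathbf b'$ over the sound pieces $D(\mathbf b,\mathbf b',\mathbf v',L_P)$ with $\mathbf v'-\mathbf v\in L_P$. This threshold formula agrees with $R_P$ on all pairs such that $\mathbf y-\mathbf x\in\mathbf v+L_P$. In particular, the sources of the reversible and irreversible steps of an action $a$ are defined by the threshold formulas
$$\mathrm{rev}_a(\mathbf y):\ \ \mathbf y\ge\mathbf a_-\wedge\bigvee_P\theta_{P,\Delta(a)}(\mathbf y,\mathbf y+\Delta(a)),\qquad\quad\mathrm{irr}_a(\mathbf y):\ \ \mathbf y\ge\mathbf a_-\wedge\neg\mathrm{rev}_a(\mathbf y).$$

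Below, $a$ ranges over the actions, and $\mathbf v,\mathbf v'$ over the vectors of norm at most $s$.

The image of $\mathbf x$ by $R_P$ is included in $[\mathbf x]$. It equals $[\mathbf x]$ exactly when it contains $\mathbf x$ and is closed under reversible steps. So $Z_P$ is defined by
$$\theta_{P,\mathbf 0}(\mathbf x,\mathbf x)\ \wedge\ \neg\bigvee_{a,\mathbf v}\ \exists\mathbf x'\in\mathbf x+\mathbf v+L_P\ \Big(\theta_{P,\mathbf v}(\mathbf x,\mathbf x')\wedge\mathrm{rev}_a(\mathbf x')\wedge\neg\theta_{P,\mathbf v+\Delta(a)}(\mathbf x,\mathbf x'+\Delta(a))\Big).$$

For $\mathbf x\in Z_P$ and $\mathbf y\in Z_{P'}$, the definition of these regions gives
$$
\begin{aligned}
\mathbf x\leftrightarrow\mathbf y\quad&\text{iff}\quad\bigvee_{\mathbf v}\ \mathbf y\in\mathbf x+\mathbf v+L_P\ \wedge\ \theta_{P,\mathbf v}(\mathbf x,\mathbf y),\\
\mathbf x\notin H_0\quad&\text{iff}\quad\bigvee_{a,\mathbf v}\ \exists\mathbf x'\in\mathbf x+\mathbf v+L_P\ \big(\theta_{P,\mathbf v}(\mathbf x,\mathbf x')\wedge\mathrm{irr}_a(\mathbf x')\big),\\
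\mathbf x\Rightarrow\mathbf y\quad&\text{iff}\quad\bigvee_{a,\mathbf v,\mathbf v'}\exists\mathbf x'\in\mathbf x+\mathbf v+L_P\ \big(\theta_{P,\mathbf v}(\mathbf x,\mathbf x')\wedge\mathrm{irr}_a(\mathbf x')\\
&\qquad\qquad\wedge\ \mathbf x'+\Delta(a)\in\mathbf y+\mathbf v'+L_{P'}\ \wedge\ \theta_{P',\mathbf v'}(\mathbf y,\mathbf x'+\Delta(a))\big).
\end{aligned}
$$

Fix $P$ and $P'$. Write the lattice elements as $P\mathbf z$ and $P'\mathbf z'$, substitute for $\mathbf x'$, and split the threshold formula of each disjunct into boxes. Each disjunct in these formulas, including those for $Z_P$ and $Z_{P'}$, becomes a disjunction of sets as in Lemma 2. The non-zero rows of coefficients of $(\mathbf z,\mathbf z')$ are, up to sign, rows of one of the matrices
$$\begin{pmatrix}P&0\\P&-P'\end{pmatrix}\qquad\text{or}\qquad P'.$$

Let $M$ be the product of the absolute values of the non-zero minors of the first matrix, which contains $-P'$ as a submatrix. This number is small and does not depend on the box or on $a,\mathbf v,\mathbf v'$. By Lemma 2, all these sets are $M$-simple, and so are their Boolean combinations above.

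It follows that $\leftrightarrow$, $\Rightarrow$ and their complements have $M$-simple intersections with $Z_P\times Z_{P'}$. Likewise, $H_0$ and its complement have $M$-simple intersections with $Z_P$. By Lemma 1 these intersections are tame, with bounds independent of $P$ and $P'$. Taking the union over the doubly exponentially many pairs $(P,P')$ proves Lemma 6. ∎

# Part IV. Proof of Lemma 8

We first build a machine that can test bounded counters for zero, and then remove the tests.

## 11 A Two-Way Machine

The machine has unbounded counters $\mathsf u_1,\dots,\mathsf u_k$, and *bounded* counters with values in $\{0,\dots,N\}$. Here $N=2^{2^\kappa}$, for a number $\kappa$ polynomial in $|w|$ chosen below. A transition either tests a bounded counter for zero, or adds $-1$, $0$ or $1$ to each counter, provided all values stay in range. Every transition can also be taken backwards, with the opposite effect.

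**Choosing the moduli.** For each $i$ there are bounded counters $\mathsf r_i$ and $\mathsf t_i$. They represent the residue $\mathsf r_i$ modulo $\boldsymbol\lambda(i)=\mathsf r_i+\mathsf t_i+1$. The state $\mathsf{pick}$ has one loop incrementing each $\mathsf t_i$, and no other transition. Starting with all counters at zero, it can produce every $\boldsymbol\lambda\in\{1,\dots,N+1\}^k$, with zero residues.

**Computing the residues.** For each $i$, the state $\mathsf{hub}$ has a loop that adds $(-1,1,-1)$ to $(\mathsf u_i,\mathsf r_i,\mathsf t_i)$. To wrap around, we add two states $f_i,f_i'$ and the transitions
$$\mathsf{hub}\xrightarrow{\ \mathsf t_i=0\ }f_i\xrightarrow{\ \mathsf r_i=0\ }f_i'\xrightarrow{\ \text{decrement }\mathsf u_i\ }\mathsf{hub},$$
with a loop on $f_i$ that adds $(-1,1)$ to $(\mathsf r_i,\mathsf t_i)$.

Consider an excursion from $\mathsf{hub}$ through these two states. Either it has no effect, or it decrements $\mathsf u_i$ and turns the residue $\boldsymbol\lambda(i)-1$ into $0$, or it does the reverse. So $\boldsymbol\lambda(i)$ and the class of $\mathsf u_i+\mathsf r_i$ modulo $\boldsymbol\lambda(i)$ are the same at all visits to $\mathsf{hub}$. Moreover, $\mathsf u_i$ can always be incremented, and it can be decremented when it is positive.

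Start at $\mathsf{hub}$ with values $\boldsymbol\nu$ and zero residues. The configurations reachable at $\mathsf{hub}$ are then exactly those with arbitrary values $\boldsymbol\nu'$ and residues $(\boldsymbol\nu-\boldsymbol\nu')\bmod\boldsymbol\lambda$.

**Evaluating $\Phi_w$.** Consider the following deterministic counter program, with inputs $\mathsf r_i,\mathsf t_i$ and work counters initially at zero.

1. It computes a small bound on the entries of $\Phi_w$ by repeated squaring. If an input exceeds this bound, the answer is negative.
2. Otherwise it decides whether the pair of moduli and residues is in $\Phi_w$. To do so it simulates the exponential-space algorithm, with the tape coded by numbers.
3. It halts in state $\mathsf{yes}$ or $\mathsf{no}$, with its inputs restored.

The program has size polynomial in $|w|$. Its input counters never exceed their initial values, and its work counters stay below a small bound independent of the inputs. Choose $\kappa$ so that $N$ exceeds this bound and the entries of $\Phi_w$. Add the instructions to the machine as two-way transitions on bounded counters. Link $\mathsf{hub}$ to the first state of the program by a path that tests every work counter for zero.

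Backward moves do no harm, by the usual argument for deterministic computations (see [15]). If the program steps from $\gamma$ to $\gamma'$, then $\gamma$ runs into a given halting configuration exactly when $\gamma'$ does. So the configurations connected to an initial one all run into the same halting configuration. The inputs are restored at the end, so no other initial configuration is among them.

An excursion into the program therefore returns to $\mathsf{hub}$ with unchanged counters. It can visit $\mathsf{yes}$, or $\mathsf{no}$, exactly when that is the correct answer. The machine thus has the behaviour required in item 3 of Lemma 8.

## 12 From the Machine to a Net

We first allow entries equal to $N$. Give each bounded counter $\mathsf c$ a twin $\bar{\mathsf c}$, which receives the opposite updates. Each update transition becomes a pair of inverse actions. Replace a test $\mathsf c=0$ between states $q$ and $q'$ by a new middle state $p$ and the pairs
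$$p\rightleftharpoons q+N\bar{\mathsf c},\qquad p\rightleftharpoons q'+N\bar{\mathsf c}.$$
Let $\mathsf c_1,\dots,\mathsf c_e$ be the bounded counters. To initialise their twins, add a chain of states $\mathsf{init}=p_0,p_1,\dots,p_e=\mathsf{pick}$ with the pairs $p_{j-1}\rightleftharpoons p_j+N\bar{\mathsf c}_j$.

Call a configuration with one token on the states *valid* if $\mathsf c+\bar{\mathsf c}=N$ for every bounded $\mathsf c$, with two exceptions. We require $\mathsf c=\bar{\mathsf c}=0$ in the middle state of a test of $\mathsf c$, and $\mathsf c_j=\bar{\mathsf c}_j=0$ in the states $p_0,\dots,p_{j-1}$.

All actions preserve validity, and on valid configurations the net simulates the machine exactly. Moreover, for each *large* pair $p\rightleftharpoons q+N\mathsf b$, a valid configuration has $\mathsf b\le N$, and it has $\mathsf b=0$ in state $p$. It remains to replace the large pairs.

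**Theorem 17** (Mayr and Meyer [15, Lemmas 6 and 8]). *In time polynomial in $\kappa$, one can compute a symmetric net with distinct counters $\mathsf S,\mathsf F,\mathsf C,\mathsf b$ and the following property. Among the configurations reachable from $\mathsf S+\mathsf C$, those with a token on $\mathsf S$ or $\mathsf F$ are exactly $\mathsf S+\mathsf C$ and $\mathsf F+\mathsf C+2^{2^\kappa}\mathsf b$.*

For each large pair $p\rightleftharpoons q+N\mathsf b$, take a copy of this net that shares only the counter $\mathsf b$ with the rest. Take a new state $g$ and add it to both sides of every action of the copy. Replace the large pair by
$$p\rightleftharpoons g+\mathsf S+\mathsf C,\qquad q\rightleftharpoons g+\mathsf F+\mathsf C.$$
By Theorem 17, both large actions can still be performed.

Conversely, consider an excursion through $g$ that starts from a valid configuration in which the private counters of all copies are zero. Let $\mathbf y$ be the content of the copy just before leaving $g$. It has a token on $\mathsf S$ or $\mathsf F$.

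- If the excursion starts from $p$, the copy initially holds $\mathsf S+\mathsf C$. So $\mathbf y$ is $\mathsf S+\mathsf C$ or $\mathsf F+\mathsf C+N\mathsf b$.
- If it starts from $q$, the copy initially holds $\mathsf F+\mathsf C+j\mathsf b$ with $j\le N$. Then $\mathbf y+(N-j)\mathsf b$ is reachable from $\mathsf F+\mathsf C+N\mathsf b$, and hence from $\mathsf S+\mathsf C$. So either $\mathbf y=\mathsf F+\mathsf C+j\mathsf b$, or $j=N$ and $\mathbf y=\mathsf S+\mathsf C$.

In all cases the excursion has no effect or has the effect of a large action, and the private counters return to zero.

The resulting net $B$ is a symmetric net with states, computable in polynomial time. Its selection states are $p_0,\dots,p_e$ and the states $g$ of their large pairs. All other states are evaluation states. Put $\Lambda=N+1$. Let $\mathbf e_{\boldsymbol\lambda}$ give the value $\boldsymbol\lambda(i)-1$ to each $\mathsf t_i$, the value $N-\mathsf c$ to each twin $\bar{\mathsf c}$, and zero to all remaining counters. Items 1–3 of Lemma 8 now follow from Section 11. ∎

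# Part V. Conclusion

Leroux's normal form covers the bottom configurations and the edges of the graph of components, together with their complements. It does not cover the configurations of height one. Beyond two moves, each further move of the game adds one level of the doubly exponential hierarchy.

Two questions remain open. First, by Theorem 13, a quantifier-free formula for $W_3$ cannot be computed in doubly exponential time unless 2EXP equals 2NEXP. We do not know whether formulas of doubly exponential size nevertheless exist for this set. Second, our nets use polynomially many counters, and we have not determined the complexity of these problems in fixed dimension.

## References

1. D. C. Cooper. Theorem proving in arithmetic without multiplication. *Machine Intelligence* 7, 1972.
2. W. Czerwiński and Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. *FOCS*, 2021.
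3. S. Eilenberg and M.-P. Schützenberger. Rational sets in commutative monoids. *J. Algebra* 13, 1969.
4. C. Haase. Subclasses of Presburger arithmetic and the weak EXP hierarchy. *CSL-LICS*, 2014.
5. C. Haase, S. N. Krishna, K. Madnani, O. S. Mishra and G. Zetzsche. An efficient quantifier elimination procedure for Presburger arithmetic. *ICALP*, 2024. arXiv:2405.01183.
6. M. Hack. The equality problem for vector addition systems is undecidable. *Theoret. Comput. Sci.* 2, 1976.
7. P. Jančar, J. Leroux and J. Valůšek. Structural liveness of conservative Petri nets. *FoSSaCS*, 2025. Extended version: arXiv:2503.11590.
8. P. Jančar and D. Purser. Structural liveness of Petri nets is ExpSpace-hard and decidable. *Acta Informatica* 56, 2019.
9. U. Koppenhagen and E. W. Mayr. The complexity of the coverability, the containment, and the equivalence problems for commutative semigroups. *FCT*, 1997.
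10. J. Leroux. Vector addition system reversible reachability problem. *Log. Methods Comput. Sci.* 9(1), 2013.
11. J. Leroux. Distance between mutually reachable Petri net configurations. *FSTTCS*, 2019.
12. J. Leroux. The reachability problem for Petri nets is not primitive recursive. *FOCS*, 2021.
13. J. Leroux. Compiling Petri net mutual reachability in Presburger. arXiv:2210.09931, 2022.
14. J. Leroux and S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. *LICS*, 2019.
15. E. W. Mayr and A. R. Meyer. The complexity of the word problems for commutative semigroups and polynomial ideals. *Adv. Math.* 46, 1982.
16. D. C. Oppen. A $2^{2^{2^{pn}}}$ upper bound on the complexity of Presburger arithmetic. *J. Comput. Syst. Sci.* 16, 1978.
17. U. Schöning. Complexity of Presburger arithmetic with fixed quantifier dimension. *Theory Comput. Syst.* 30, 1997.
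18. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
19. L. J. Stockmeyer. The polynomial-time hierarchy. *Theoret. Comput. Sci.* 3, 1976.
20. L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
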